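# Learning from Malicious Membership Queries Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin, Kriķis, Sloan and Turán studied learning from a membership oracle that lies persistently on up to $\ell$ points. Their algorithms rely on a second oracle, for equivalence queries, which never lies. We ask what can be learned without it. Exact identification is then impossible, so we require the hypothesis to be correct at every point where the oracle is correct.

We give a general transformation. If a class of boolean functions of $n$ variables is closed under projection and learnable with $q$ standard membership queries, then it is learnable in this sense with $(nq)^{O(\log\ell)}$ malicious membership queries. The transformation is deterministic and turns polynomial time into time $n^{O(\log \ell)}$. Guessing which answers are lies would put $\ell$ in the exponent.

The exponent $\log\ell$ is optimal. For fixed $\ell$, monotone monomials require $\Theta(n^{\lfloor\log(\ell+2)\rfloor})$ queries. The bound $n^{\Theta(\log\ell)}$ holds for every polynomially learnable monotone class that is closed under projection and renaming and has unboundedly many relevant variables. For monomials it persists even if polynomially many errors in $\ell$ are allowed. In contrast, $\ell$ "I don't know" answers cost only a factor of $1+\ell n$.

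**Keywords:** Concept learning, membership queries, persistent errors, teaching sets

## 1. Introduction

Many classes of concepts can be identified by experiment: the learner chooses points and is told their classifications. Algorithms of this kind are surveyed by Bshouty (2017). They draw conclusions about exponentially many points from a few answers, so a single wrong answer can make the hypothesis wrong on much of the domain. If the wrong answer is persistent, repeating the experiment does not help.

Angluin, Kriķis, Sloan and Turán (1997) introduced two models of persistent faults. A *limited* membership query may be answered "I don't know", and a *malicious* membership query may be answered wrongly. They studied limited queries both alone and together with equivalence queries. They studied malicious queries only together with equivalence queries, whose answers can be trusted. This paper is about the remaining case, in which the liar is the only source of information.

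### 1.1. Nonstrict Learning from a Liar

The monomials $x_1x_2\cdots x_n$ and $x_2\cdots x_n$ differ at one point, so one lie rules out exact identification. Omissions cause the same difficulty. Angluin et al. resolved it by *nonstrict* identification, which excuses the learner at the points answered "I don't know".

We apply this convention to lies. The learner may be wrong where the oracle is wrong, and nowhere else. Thus $\ell$ lies cause at most $\ell$ errors. The goal can always be met by copying all $2^n$ answers, and the question is how many of them are needed.

Suppose that the class is learnable with $q$ truthful answers. The obvious method runs the learning algorithm once for each guess of which answers are lies, and then compares the resulting candidates. This costs $q^{O(\ell)}$ queries.

### 1.2. The Cost of Lies

Our main result, Theorem 2, reduces the exponent from $\ell$ to $\log\ell$ for every class closed under projection, that is, under fixing variables to constants. Each doubling of the number of lies multiplies the bound by $O(nq)$.

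The proof rests on a combinatorial statement about teaching sets, Theorem 1. A teaching set for a hypothesis contains one point of disagreement with each other concept. From teaching sets on subcubes we build a set that contains either $2^j$ points of disagreement or all of them. The construction does not know the other concept, and its size grows only by a factor of $2n(q+1)$ when $j$ increases by one.

We then show that the exponent is right. Monotone monomials need $\Theta(n)$ queries with one lie, $\Theta(n^2)$ with two to five lies, $\Theta(n^3)$ with six to thirteen, and so on. For monotone $k$-term DNF formulas the exponent is $k+\log\ell+O(1)$. These are the two classes that Angluin et al. learn in polynomial time from limited membership queries alone, so both separate lies from omissions.

### 1.3. Allowing More Errors

One might suspect that the lower bounds come from asking too much of the hypothesis. We show that monomials still need $n^{\Omega(\log\ell)}$ queries if $\ell^c$ errors are allowed anywhere, for any constant $c$. With $n$ lies and polynomially many queries, $2^{n^{\varepsilon}}$ errors can be achieved for each fixed $\varepsilon>0$, but $2^{n^{o(1)}}$ cannot.

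### 1.4. Related Work

The closest earlier result is due to Bisht, Bshouty and Khoury (2008). They proved that a projection-closed class that is learnable in polynomial time from equivalence and membership queries remains so when the membership queries are limited or malicious. Bennet and Bshouty (2005) improved this and extended it to attribute-efficient learning. These algorithms also tolerate some wrong counterexamples, but they need an equivalence oracle to search the domain for them. We borrow from this work the idea of containing faults by dividing the domain into subcubes. Our contribution is a way to do without the equivalence oracle, and the determination of its cost.

Searching with a bounded number of lies has a long history (Pelc, 2002). In its usual form a question may be repeated and each false answer is charged separately, so $2\ell+1$ repetitions reveal the truth. Among results on persistent errors, Goldman, Kearns and Schapire (1993) identify certain read-once formulas by estimating probabilities. Agnostic algorithms with queries, such as that of Gopalan, Kalai and Klivans (2008), tolerate many lies but may add $\varepsilon2^n$ errors in time polynomial in $1/\varepsilon$. We allow no added errors.

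Teaching sets were studied by Goldman and Kearns (1995), who observed that the queries of a membership query algorithm form one. Theorem 1 combines two familiar devices. One is to shrink a set of vectors by passing to the smaller side of a coordinate, as in the work of Kushilevitz, Linial, Rabinovich and Saks (1996) and Wigderson and Yehudayoff (2016). The other is to classify points by their first difference from a known point, as in the enumeration method of Lawler (1972).

## 2. Preliminaries

### 2.1. Concepts and Subcubes

A concept is a function $f:\{0,1\}^n\to\{0,1\}$, where $n\ge2$. A class $\mathcal C$ is a set of concepts for each $n$. Any bound on the size of concepts is part of the class. When we discuss running time, we assume that representations of concepts can be recognized and evaluated in polynomial time.

We write $Err(f,h)$ for the set of points where $f$ and $h$ differ, and $\binom n{\le r}$ for $\sum_{i\le r}\binom ni$. Logarithms are to base 2.

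A *subcube* $\rho$ is the set of points obtained by fixing some variables. The other variables are *free*. For a free variable $x_i$, the two *halves* of $\rho$ along $i$ are $\rho[i=0]$ and $\rho[i=1]$.

Let $\pi_\rho(x)$ be the point of $\rho$ that agrees with $x$ on the free variables. The *projection* of $f$ to $\rho$ is $f_\rho(x)=f(\pi_\rho(x))$. A class is *closed under projection* if it contains every projection of each of its concepts.

### 2.2. Queries

The target concept is denoted by $f$. A standard membership query (MQ) on $x$ returns $f(x)$. An equivalence query (EQ) on $h\in\mathcal C$ returns "yes" if $h=f$, and otherwise a point of $Err(f,h)$.

For the faulty queries, an adversary chooses a set $\Lambda$ of at most $\ell$ points. Queries outside $\Lambda$ are answered correctly. On a point $x\in\Lambda$, a limited membership query (LMQ) returns $\perp$, and a malicious membership query (MMQ) returns $1-f(x)$. In the latter case we call the points of $\Lambda$ *lies*. The learner is given $\ell$, and we assume $\ell\ge1$.

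A hypothesis $H$ is *nonstrictly correct* if $Err(f,H)\subseteq\Lambda$. It need not belong to $\mathcal C$. An algorithm *nonstrictly learns* $\mathcal C$ if it outputs such a hypothesis for every $f\in\mathcal C$ and every $\Lambda$. A randomized algorithm must do so with probability at least $2/3$.

All our algorithms are deterministic, so they also work when the adversary chooses $\Lambda$ on-line. The algorithms that we transform are assumed to be deterministic as well. Our lower bounds hold with $\Lambda$ fixed in advance.

### 2.3. Monotone Functions

Points are ordered coordinatewise. A concept $f$ is *monotone* if $x\le y$ implies $f(x)\le f(y)$. A monotone monomial is a conjunction of variables, and a monotone $k$-term DNF formula is a disjunction of at most $k$ of these. We include both constants in these classes, which makes them closed under projection.

When discussing monomials, we identify a point with its set $Z$ of zero coordinates. Let $M_F$ be the conjunction of the variables *outside* $F\subseteq\{1,\dots,n\}$. Then $M_F$ is positive on $Z$ if and only if $Z\subseteq F$.

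## 3. Tests

In this section we construct the sets of points that will stand in for equivalence queries. No oracle is involved.

Fix a class $\mathcal C$ and a hypothesis $h$. A set $T\subseteq\rho$ is a *test of strength $t$ for $h$ on $\rho$* if, for every $f\in\mathcal C$, the set $D=Err(f,h)\cap\rho$ satisfies

$$D\subseteq T\qquad\text{or}\qquad |D\cap T|\ge t .$$

A test of strength 1 meets every nonempty $D$, so it is a teaching set for $h$ on $\rho$.

### 3.1. The Algorithm

Suppose that TEACH($\rho$) returns a test of strength 1 for $h$ on $\rho$. Algorithm TEST, given in Figure 1, doubles the strength at each level of its recursion.

Tests on the two halves along a variable find disjoint sets of points. This doubles the strength if both halves contain many points of $D$. The difficulty is that every variable may divide $D$ very unevenly. Moreover, some points of $D$ may be impossible to isolate by fixing a few variables, as is the zero vector in a set that also contains many unit vectors. We reach such a point from another point of $D$, using subcubes in which many variables are fixed. For $p\in\rho$ and a free variable $x_i$, let

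$$Branch(\rho,p,i)=\{x\in\rho:\ x_1=p_1,\ \dots,\ x_{i-1}=p_{i-1},\ x_i\ne p_i\}.$$

```
TEST(ρ, j)
{
    If (j == 0  ||  ρ is a single point)
        Return TEACH(ρ)
    T = ∅
    For (each free variable x_i of ρ and each b ∈ {0,1})
        For (each p ∈ TEST(ρ[i = b], j − 1))
            T = T ∪ {p} ∪ TEACH(Branch(ρ, p, i))
    Return T
}
```

*Figure 1.* Algorithm TEST.

### 3.2. Analysis of TEST

**THEOREM 1** *Suppose that, for every subcube $\rho$, TEACH($\rho$) is a test of strength 1 for $h$ on $\rho$ with at most $q$ points, where $q\ge 1$. Then TEST($\rho,j$) is a test of strength $2^j$ for $h$ on $\rho$. Its size and the number of calls it makes to TEACH are both at most*

$$F_j=q\,\bigl(2n(q+1)\bigr)^j .$$

**Proof:** We use induction on $j$. The statement is immediate if $j=0$. It is also immediate if $\rho$ is a single point, since a test of strength 1 then contains every $D$. So let $j\ge1$, and let $\rho$ have a free variable.

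There are at most $2n$ recursive calls, and each point they return contributes at most $q+1$ points to $T$. Hence $|T|\le 2n(q+1)F_{j-1}=F_j$. The number of calls to TEACH is at most $2n\cdot2F_{j-1}\le F_j$.

Now fix $f\in\mathcal C$ and let $D=Err(f,h)\cap\rho$. Call a half $\sigma$ of $\rho$ *exhausted* if TEST($\sigma,j-1$) contains all of $D\cap\sigma$. By induction, the test of a half that is not exhausted contains at least $2^{j-1}$ points of $D\cap\sigma$. If there is a free variable along which neither half is exhausted, then $|D\cap T|\ge2^j$ and we are done.

Assume, then, that along every free variable at least one half is exhausted. We show that $D\subseteq T$. Let $c\in D$. If $D=\{c\}$, then the test of any half containing $c$ contains $c$, so $c\in T$.

Otherwise, choose a point $p\in D-\{c\}$ that has the longest common prefix with $c$. Let $i$ be the first coordinate where they differ. Both points lie in $\rho$, so $x_i$ is free. The subcube $Branch(\rho,p,i)$ consists of the points of $\rho$ that agree with $c$ in the first $i$ coordinates. By the choice of $p$,

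$$D\cap Branch(\rho,p,i)=\{c\}.$$

Therefore TEACH($Branch(\rho,p,i)$) contains $c$.

The points $c$ and $p$ lie in opposite halves along $i$, and one of these halves is exhausted. If it is the half of $c$, then $c\in T$. If it is the half of $p$, then the inner loop considers $p$ with this value of $i$, and adds TEACH($Branch(\rho,p,i)$) to $T$. Again $c\in T$. ■

The factor $n^j$ is needed even when $q=1$. Let $\mathcal C$ be the monotone monomials and let $h=0$. The top point of a subcube is a test of strength 1 on it. For $|Z|\le j$ the set $Err(M_Z,h)$ contains $Z$ and has at most $2^j$ points. Hence a test of strength $2^j$ on the whole cube contains all $\binom n{\le j}$ such points $Z$.

## 4. Malicious Membership Queries Alone

In this section we use tests to obtain the general transformation.

### 4.1. Replacing Equivalence Queries by Tests

Let $\mathcal C$ be closed under projection. Let $B$ be an algorithm that learns $\mathcal C$ with at most $u$ queries in total, of which at most $e$ are EQ's and the rest are MQ's. We require $B$ to end with an EQ that is answered "yes". Suppose also that for each $h\in\mathcal C$ and each subcube $\rho$ we can compute a set $T(h,\rho)\subseteq\rho$ of at most $F$ points.

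A *trial* on $\rho$ simulates $B$ and keeps a set $W$, initially empty.

- When $B$ asks MQ($x$), add $\pi_\rho(x)$ to $W$ and answer with MMQ($\pi_\rho(x)$).
- When $B$ asks EQ($h$), make an MMQ on every point of $T(h,\rho)$. If all the answers agree with $h$, the trial ends and *accepts* $h$. Otherwise choose one point where they disagree, add it to $W$, and give it to $B$ as a counterexample.

The trial *fails* if, before any hypothesis is accepted, $B$ has had $u$ queries answered, halts, exceeds its time bound, or makes an illegal query. Note that $|W|\le u$, although the trial may query many more points.

After a failure we remove $W$ from $\rho$. We halve $\rho$, and keep halving every part that meets $W$ and has more than one point. Each point of $W$ lies in at most $n$ of the parts that get halved, so there are at most $n|W|$ halvings. Each halving produces at most one part disjoint from $W$. Let SPLIT($\rho,W$) be the set of these parts; they partition $\rho-W$. The complete algorithm is given in Figure 2.

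```
ONLYMMQ()
{
    Cells = { {0,1}^n }
    While (Cells ≠ ∅)
    {
        Remove a subcube ρ from Cells and make a trial on it
        If (the trial accepts h)
            Label ρ with h
        Else
        {
            Label each point w ∈ W with the constant MMQ(w)
            Cells = Cells ∪ SPLIT(ρ, W)
        }
    }
    Output the labeled partition
}
```

*Figure 2.* Algorithm ONLYMMQ. The halvings form a decision tree whose leaves are the labeled subcubes and points.

**LEMMA 1** *ONLYMMQ makes at most $(1+\ell un)(u+eF)$ queries and outputs a decision tree with at most $1+\ell un$ leaves. If every $T(h,\rho)$ is a test of strength $\ell+1$ for $h$ on $\rho$, then the output is nonstrictly correct.*

**Proof:** We first show that the set $W$ of a failed trial contains a lie. If it does not, then every answer given to $B$ is correct for the target $f_\rho\in\mathcal C$. The simulation is then an initial part of a legitimate run of $B$, in which the final EQ has not yet been answered. So none of the conditions for failure can hold.

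The points of $W$ belong to no later cell, and the cells are disjoint. Different failures therefore remove different lies, and there are at most $\ell$ failures. It follows that there are at most $\ell un$ halvings, and hence at most $1+\ell un$ trials and at most $1+\ell un$ leaves. Each trial makes at most $u+eF$ queries.

A point labeled with the oracle's answer is misclassified only if it is a lie. Now let $\rho$ be labeled with $h$, and let $D=Err(f,h)\cap\rho$. The oracle agrees with $h$ on $T(h,\rho)$, so every point of $D\cap T(h,\rho)$ is a lie. There are at most $\ell$ such points. Since the test has strength $\ell+1$, we have $D\subseteq T(h,\rho)$, and so $D\subseteq\Lambda$. ■

### 4.2. The General Transformation

**THEOREM 2** *Let $\mathcal C$ be closed under projection, and let algorithm $A$ identify every concept of $\mathcal C$ with at most $q\ge1$ standard membership queries. Then $\mathcal C$ is nonstrictly learnable with at most*

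$$q\,\bigl(4n(q+1)\bigr)^{\lceil\log(\ell+1)\rceil+1}$$

*malicious membership queries. If $A$ outputs representations from $\mathcal C$ and runs in time $\tau$, then the running time is this bound times a polynomial in $n$ and $\tau$, and the hypothesis has size polynomial in $n$, $\tau$ and $\ell$.*

**Proof:** For the query bound we may assume that $A$ outputs a concept of $\mathcal C$, since finding a representation takes no queries.

Given $h\in\mathcal C$ and $\rho$, define TEACH($\rho$) as follows. Run $A$ on the target $h_\rho\in\mathcal C$, computing the answers from $h$, and return the points $\pi_\rho(x)$ for all queries $x$. If $f\in\mathcal C$ agrees with $h$ on these points, then $A$ has the same run on $f_\rho$ as on $h_\rho$, so $f_\rho=h_\rho$. Thus TEACH($\rho$) is a test of strength 1 with at most $q$ points.

Let $j=\lceil\log(\ell+1)\rceil$, and let $T(h,\rho)$ be TEST($\rho,j$). By Theorem 1 it has strength at least $\ell+1$. Let $B$ be $A$ followed by one EQ on its output, so that $u=q+1$ and $e=1$. By Lemma 1, ONLYMMQ nonstrictly learns $\mathcal C$, and its number of queries is at most

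$$\bigl(1+\ell(q+1)n\bigr)(q+1+F_j)\ \le\ 2^j n(q+1)\cdot2F_j\ \le\ q\,\bigl(4n(q+1)\bigr)^{j+1}.$$

Each trial runs $A$ at most $1+F_j$ times, which gives the time bound. The bound on the size of the hypothesis follows from the bound on its number of leaves. ■

In particular, a projection-closed class that is learnable from membership queries in time polynomial in $n$ is nonstrictly learnable in time $n^{O(\log\ell)}$ for $\ell\ge2$.

**COROLLARY 1** *For $\ell\ge2$, monotone read-once formulas are nonstrictly learnable from malicious membership queries alone in time $n^{O(\log\ell)}$.*

**Proof:** With the constants included, the class is closed under projection. Angluin, Hellerstein and Karpinski (1993) identify its members in polynomial time with $O(n^2)$ membership queries. ■

## 5. Monotone Classes

In this section we show that the exponent in Theorem 2 is optimal, and we give sharper bounds for particular classes. The next lemma shows that the possibility of lies is costly even in a run where none is told.

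**LEMMA 2** *Let $h\in\mathcal C$, and let $X$ be a set of points. Suppose that for every $x\in X$ there is an $f_x\in\mathcal C$ with $x\in Err(f_x,h)$ and $|Err(f_x,h)|\le\ell+1$. Then every randomized algorithm that nonstrictly learns $\mathcal C$ from MMQ's makes at least $|X|/3$ queries in expectation when the oracle answers according to $h$.*

**Proof:** Let $g_x$ be $h$ with its value at $x$ changed. As an oracle for the target $f_x$, it has at most $\ell$ lies, and $x$ is not among them. So with oracle $g_x$, the output takes the value $h(x)$ at $x$ with probability at most $1/3$. With oracle $h$, which is truthful for the target $h$, this probability is at least $2/3$. For fixed random bits, the two runs coincide unless $x$ is queried. Hence the run with oracle $h$ queries $x$ with probability at least $1/3$. Summing over $X$ proves the lemma. ■

### 5.1. Monotone Monomials

**THEOREM 3** *Let $r=\lfloor\log(\ell+2)\rfloor$. Nonstrictly learning monotone monomials requires at least $\frac13\binom nr$ MMQ's, even for randomized algorithms. For fixed $\ell$, it can be done in polynomial time with $O(n^r)$ MMQ's.*

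**Proof:** For the lower bound, apply Lemma 2 with $h=M_\emptyset$ and with $X$ the sets of size $r$. For $Z\in X$, the set $Err(M_Z,h)$ consists of the $2^r-1\le\ell+1$ nonempty subsets of $Z$.

For the upper bound, query all sets of size at most $r$, and let $V$ be the union of those answered 1. If the target is 0, then $|V|\le r\ell$. If it is $M_F$, then $|V-F|\le r\ell$, because each element of $V-F$ belongs to a lie of size at most $r$. Also $|F-V|\le r$. Otherwise $r+1$ elements of $F-V$ would give $2^{r+1}-2>\ell$ nonempty sets of size at most $r$, all positive and all answered 0.

Let $b=2(r+1)\ell+1$. If $|V|\le b$, query the at most $2^b\binom n{\le r}$ sets $Z$ with $|Z-V|\le r$. They include every positive point of the target. Hence the function that is positive exactly on the points answered 1 is nonstrictly correct.

If $|V|>b$, the target is some $M_F$. For each $i$, query $\{i,v\}$ for $b$ different elements $v\in V-\{i\}$. If $i\in F$, at most $r\ell+\ell$ answers are 0. If $i\notin F$, at most $\ell$ answers are 1. So the majority answer decides whether $i\in F$, and $bn$ further queries identify the target. ■

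### 5.2. A Dichotomy

The lower bound extends far beyond monomials. Call a class *closed under renaming* if mapping the relevant variables of any of its concepts one-to-one into $\{x_1,\dots,x_n\}$, for any $n$, again gives a concept of the class.

**THEOREM 4** *Let $\mathcal C$ be a class of monotone functions that is closed under projection and renaming and is learnable with $n^{O(1)}$ standard membership queries.*

1. *If the number of relevant variables of its concepts is bounded, then $\mathcal C$ is nonstrictly learnable with $O(\ell+\log n)$ MMQ's.*
2. *Otherwise, for each fixed $\varepsilon>0$, all large $n$, and $2\le\ell\le2^{n^{1-\varepsilon}}$, the number of MMQ's needed to learn $\mathcal C$ nonstrictly is $n^{\Theta(\log\ell)}$.*

**Proof:** Suppose that every concept has at most $J$ relevant variables. There are $O(n^J)$ concepts, and any two differ on at least $2^{n-2J}$ points. Let $s=c(\ell+\log n)$, where $c$ is a large constant depending on $J$. If $s\ge2^n$, query every point and output the answers. Otherwise choose each point independently with probability $s/2^n$. By the Chernoff and union bounds, some outcome has at most $2s$ points and includes more than $2\ell$ points of disagreement for every pair of concepts. Query this set. The target is the only concept that contradicts at most $\ell$ of the answers.

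In the second case the upper bound is Theorem 2. For the lower bound, recall that a function with both a DNF and a CNF of width at most $w$ has a decision tree of depth at most $w^2$ (see Buhrman & de Wolf, 2002). It therefore has at most $2^{w^2}$ relevant variables. So the concepts of $\mathcal C$ have arbitrarily long prime implicants or arbitrarily long prime implicates.

Setting the variables outside a prime implicant of a monotone function to 0 leaves the conjunction of that implicant. In the first event, then, closure under projection and renaming puts every nonconstant monotone monomial in $\mathcal C$. The proof of Theorem 3 gives the lower bound $\frac13(n/r)^r=n^{\Omega(\log\ell)}$. In the second event $\mathcal C$ similarly contains every nonconstant monotone clause. Complementing all inputs and outputs gives the same bound. ■

### 5.3. Monotone $k$-term DNF

For these formulas there are tests smaller than those of Theorem 1. Let $h$ be monotone. Define $T_r(h,\rho)$ to be the set of points of $\rho$ that lie

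- below a maximal negative point of $h$ in $\rho$, at Hamming distance at most $r$ from it, or
- above a minimal positive point of $h$ in $\rho$, at Hamming distance at most $r$ from it.

We call these maximal and minimal points *extremal*.

If $h$ has at most $k$ terms, it has at most $k$ minimal positive points in $\rho$. Its maximal negative points are among the at most $n^k$ points obtained by starting from the top of $\rho$ and setting one free variable of each surviving term to 0. Hence

$$|T_r(h,\rho)|\le(k+n^k)\binom n{\le r},$$

and the set can be listed in time polynomial in this bound.

Part 2 of the next lemma is for use in Subsection 5.4.

**LEMMA 3** *Let $f$ and $h$ be monotone, let $D=Err(f,h)\cap\rho$, and let $T=T_r(h,\rho)$. Suppose that $|D\cap T|\le\ell$.*

1. *If $r=\lfloor\log(\ell+1)\rfloor$, then $D\subseteq T$.*
2. *If $r\le d$ and $\binom d{\le r}>\ell$, then $|D|\le2^d\,|D\cap T|$.*

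**Proof:** For a maximal negative point $w$, let $D_w=\{x\in\rho:x\le w,\ f(x)=1\}$. For a minimal positive point $w$, let $D_w=\{x\in\rho:x\ge w,\ f(x)=0\}$. The union of these sets is $D$.

Represent each $x\in D_w$ by the set of coordinates where it differs from $w$. Since $f$ is monotone, $D_w$ becomes a family closed under subsets. Its members of size at most $r$ lie in $D\cap T$, so there are at most $\ell$ of them.

For part 1, a member of size $r+1$ would have $2^{r+1}-1>\ell$ proper subsets. So all members have size at most $r$, and $D_w\subseteq T$.

For part 2, let $a_i$ be the number of members of $D_w$ of size $i$. By the Kruskal–Katona theorem (Kruskal, 1963; Katona, 1968), if $a_j\ge\binom dj$ for some $j\le d$, then $a_i\ge\binom di$ for all $i\le j$. For $j\ge r$ this would contradict $\binom d{\le r}>\ell$. Thus $a_j<\binom dj$ for $r\le j\le d$. In particular there are no members of size $d$ or more, and

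$$|D_w|\le\ell+\sum_{j>r}\binom dj<2^d .$$

Finally, if $D_w$ is nonempty then $w\in D\cap T$. So at most $|D\cap T|$ extremal points contribute to the union. ■

**THEOREM 5** *Let $r=\lfloor\log(\ell+1)\rfloor$. Monotone $k$-term DNF formulas are nonstrictly learnable with $O\bigl(k^2\ell\,n^{k+2}\binom n{\le r}\bigr)$ MMQ's, in time polynomial in this bound. Every randomized algorithm needs at least $\frac13 b^{k-1}\binom br$ MMQ's, where $b=\lfloor n/k\rfloor$.*

**Proof:** Let $B$ be the monotone DNF algorithm of Angluin (1988). It uses at most $kn$ MQ's and $k+1$ EQ's, and its hypotheses are monotone formulas with at most $k$ terms. By part 1 of Lemma 3, $T_r(h,\rho)$ is a test of strength $\ell+1$. Lemma 1 now gives the upper bound.

For the lower bound, take $k-1$ disjoint blocks of $b$ variables, and let $h$ be the disjunction of their conjunctions. Let $X$ consist of the points with exactly one zero in each block and exactly $r$ zeros outside the blocks. Then $|X|\ge b^{k-1}\binom br$. For $x\in X$, obtain $f_x$ from $h$ by adding the term whose minimal point is $x$. The set $Err(f_x,h)$ consists of the points above $x$ that keep all its zeros in the blocks. There are $2^r\le\ell+1$ of them, so Lemma 2 applies. ■

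### 5.4. Trading Queries for Errors

We now drop the requirement that errors lie in $\Lambda$, and bound only their number.

**THEOREM 6** *Let $n\ge3$ and $\log\ell<d<n$, and let $r$ be the least integer with $\binom d{\le r}>\ell$.*

1. *Monotone $k$-term DNF formulas can be learned with at most $\ell2^d$ errors using $O\bigl(k^2\ell\,n^{k+2}\binom n{\le r}\bigr)$ MMQ's, in time polynomial in this bound.*
2. *An algorithm that learns monotone monomials with fewer than $2^{d-1}$ errors, with probability at least $2/3$, must make at least $\frac13(n/d)^r$ MMQ's in the worst case.*

**Proof:** For part 1, run the algorithm of Theorem 5 with this value of $r$. The query bound of Lemma 1 does not depend on the strength of the tests. In an accepted cell, every point of $D\cap T$ is a lie. By part 2 of Lemma 3, the number of errors in the cell is at most $2^d$ times the number of lies in it. The same is true of the leaves labeled with the oracle's answer. Summing over the leaves gives the bound.

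For part 2, choose a set $F$ of size $d$ uniformly at random, and let the target be $M_F$. The oracle lies on the subsets of $F$ of size less than $r$. By the minimality of $r$ there are at most $\ell$ of them. A query $Z$ is then answered 1 only if $|Z|\ge r$ and $Z\subseteq F$. For fixed $Z$ this has probability at most $(d/n)^r$.

Suppose that the algorithm makes at most $Q$ queries, and fix its random bits. Except with probability at most $Q(d/n)^r$, all answers are 0, and the output is then a hypothesis $H$ that does not depend on $F$. Two different monomials $M_F$ with $|F|=d$ differ on at least $2^d$ points. So $H$ has fewer than $2^{d-1}$ errors for at most one of the $\binom nd\ge3$ choices of $F$. Averaging over the random bits gives $2/3\le Q(d/n)^r+1/3$. ■

**COROLLARY 2** *Fix $c\ge1$, $k\ge 1$ and $0<\varepsilon<1$, and let $n$ be large.*

1. *For $2\le\ell\le2^{n^{1-\varepsilon}}$, learning monotone monomials with at most $\ell^c$ errors requires $n^{\Omega(\log\ell)}$ MMQ's.*
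2. *For $\ell\le2^{n^{\varepsilon/2}}$, monotone $k$-term DNF formulas can be learned with at most $2^{2n^\varepsilon}$ errors in time polynomial in $n$ and $\ell$.*
3. *For $\ell=n$, monotone monomials cannot be learned with $2^{n^{o(1)}}$ errors from polynomially many MMQ's.*

**Proof:** For part 1, take $d=\lceil c\log\ell\rceil+2\le(c+3)\log\ell$. Since $\ell<\binom d{\le r}\le(3d/r)^r$, we have $(r/d)\log(3d/r)>1/(c+3)$. Hence $r=\Omega(d)$, while $n/d=n^{\Omega(1)}$.

For part 2, take $d=\lfloor n^\varepsilon\rfloor$. From $\ell\ge\binom d{\le r-1}\ge2^{r-1}$ we get $r-1\le n^{\varepsilon/2}$. It follows that $\ell\ge\binom d{r-1}\ge n^{\varepsilon(r-1)/3}$, and so $n^r\le n\,\ell^{3/\varepsilon}$.

For part 3, take $d=n^{o(1)}$ such that $2^{d-1}$ exceeds both $n$ and the permitted number of errors. Since $(d+1)^r\ge\binom d{\le r}>n$, the value of $r$ tends to infinity. Thus $(n/d)^r$ is superpolynomial. ■

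## 6. Comparison of the Models

### 6.1. Omissions in Place of Lies

An omission is visible when it occurs, so the division into subcubes can be used without any tests. We record the resulting bound for comparison. It is a direct use of the method credited in Subsection 1.4.

**LEMMA 4** *A class that is closed under projection and learnable with $q$ MQ's is nonstrictly learnable with $(1+\ell n)q$ LMQ's.*

**Proof:** Run the given algorithm on a cell $\rho$, replacing each query $x$ by $\pi_\rho(x)$. If no answer is $\perp$, its output is correct on $\rho$. At the first point $w$ answered $\perp$, stop, label $w$ arbitrarily, and replace $\rho$ by the at most $n$ cells of SPLIT($\rho,\{w\}$). This happens at most $\ell$ times. ■

Thus every class in the second case of Theorem 4 is learnable with polynomially many limited membership queries, but not with polynomially many malicious ones.

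### 6.2. Learning with and without Projections

Closure under projection cannot be dropped from Theorem 2. We use the addressing class of Angluin et al. (1997, Subsection 6.4). The domain contains $2\ell$ address points, and a further point $y_S$ for each set $S$ of $\ell$ address points. The concept $f_S$ is positive exactly on $S\cup\{y_S\}$. These points fit in $\{0,1\}^{2\ell}$, and querying the address points identifies the target. So $n=q=2\ell$.

Run a deterministic algorithm, answering every query with 0, and suppose that it leaves two points $y_S$ and $y_{S'}$ unqueried. The run is consistent with the target $f_S$ and $\Lambda=S$, in which case the output must be 1 at $y_S$. It is also consistent with the target $f_{S'}$ and $\Lambda=S'$, in which case the output must be 0 there. Hence at least $\binom{2\ell}{\ell}-1$ queries are needed. The bound of Theorem 2 would be $2^{O(\log^2\ell)}$.

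## 7. Summary

Table 1 collects the bounds for nonstrict learning without equivalence queries.

*Table 1.* Numbers of queries. Here $q$ is the number of standard membership queries that suffice, and $\ell$ is the number of omissions or lies. The last two LMQ bounds are from Angluin et al. (1997).

| Class of concepts | LMQ's | MMQ's |
|---|---|---|
| Closed under projection (Theorem 2) | $(1+\ell n)q$ | $(nq)^{O(\log\ell)}$ |
| Monotone, as in part 2 of Theorem 4 | $\ell\,n^{O(1)}$ | $n^{\Theta(\log\ell)}$ |
| Monotone monomials (Theorem 3) | $n\ell+n+1$ | $\Theta(n^{\lfloor\log(\ell+2)\rfloor})$ for fixed $\ell$ |
| Monotone $k$-term DNF (Theorem 5) | $O(kn^k+n^2\ell)$ | $n^{k+\log\ell+O(1)}$ for fixed $k,\ell$ |

## 8. Discussion and Open Problems

For projection-closed classes that are polynomially learnable from membership queries, the cost of lies is now known both with and without an equivalence oracle. With one it is polynomial, by the theorem of Bisht, Bshouty and Khoury. Without one it is $n^{\Theta(\log\ell)}$ in the worst case, and monotone monomials already attain it.

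We have not determined the best dependence on $q$. Theorem 2 raises $q$ to a power of about $\log\ell$, whereas in Theorem 5 the exponents $k$ and $\log\ell$ are added. Does every projection-closed class have tests of strength $\ell$ and size $q^{O(1)}n^{O(\log\ell)}$? A smaller question is to close the gap of a factor $n^3$ between the two bounds of Theorem 5 for fixed $k$ and $\ell$.

The upper bound of Theorem 6 uses monotonicity. We do not know whether every polynomially learnable projection-closed class can be learned with $2^{n^\varepsilon}$ errors from polynomially many queries, in the presence of polynomially many lies.

Finally, the hypothesis of Theorem 2 equals the target with at most $\ell$ exceptions, but it is represented as a decision tree over concepts. It would be interesting to know for which classes it can be converted efficiently into a single concept with a short exception table.
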